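\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\title{Global Convergence of Nonlocal Hamiltonian Dynamics on Graphs: Positivity and Damping Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove global exponential convergence for the damped Hamiltonian flow of the relative entropy on a finite connected graph with logarithmic-mean mobility. Zheng, Gao and Duan showed that this flow relaxes at the rate of its linearization when it starts in an unspecified small neighborhood of the target. We obtain the same rate from every initial state once the damping exceeds an explicit threshold. For warm starts at rest, the threshold has the optimal order $\sqrt{\lambda_{\max}}$, where $\lambda_{\max}$ is the top eigenvalue of the weighted graph Laplacian. A second threshold, depending only on the graph and the target, covers all positive densities at rest with a single constant. For arbitrary damping, we determine exactly which energy sublevel sets lie in the basin of attraction. Examples show that the unrestricted global statement is false, because the density can vanish in finite time. Switching the damping once, or adding a convex barrier, gives the optimal accelerated exponent from every initial state.
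\end{abstract}

\section{Introduction}

A sampler for a multimodal distribution must move a substantial amount of mass, so its initial state is usually far from equilibrium. On a graph, this transport can be described in the discrete and nonlocal Wasserstein geometries of Maas~\cite{Maas} and Erbar~\cite{Erbar}. First-order gradient flows in such geometries are well understood for large data. In particular, Chow, Li and Zhou~\cite{CLZ} proved positivity and exponential convergence from every positive density.

Inertia can improve the relaxation rate from the spectral gap to its square root. In continuous space, global rates are known under convexity assumptions for accelerated information flows~\cite{WL}, damped Euler equations~\cite{CCT}, and kinetic Langevin dynamics~\cite{Lu,Mon}. On graphs there is an additional obstacle: momentum can carry the density to the boundary of the simplex. Cui, Dieci and Zhou~\cite{CDZ} exhibited this for an undamped two-point system and prevented it by adding Fisher information to the energy. Zhou, Liu, Zuo and Li~\cite{ZLZL} proved accelerated rates for constant mobility and positivity for Fisher-information potentials. They list their entropy-driven flow as having no positivity guarantee.

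The closest result is due to Zheng, Gao and Duan~\cite{ZGD}, who use the entropy-driven flow with logarithmic-mean mobility as a sampler on sparse L\'evy graphs. Their Theorem~3.1 states that the energy satisfies
\[
\cL(t)\le C_{\rm ent}(1+t)^2e^{-2r_1(\gamma)t}\cL(0),
\]
where $r_1(\gamma)$ is the decay rate of the slowest linear mode at damping $\gamma$, provided that the initial state is sufficiently close to equilibrium. The proof is perturbative and does not address existence or convergence for large data.

We extend this estimate in three ways. First, we prove it for every initial state above an explicit damping threshold, and uniformly over all densities at rest above a threshold that does not depend on the density. Second, for arbitrary damping we prove it whenever $\cL(0)<-\log(1-\pi_{\min})$, and show that this energy level is optimal on every graph. Third, we recover the optimal exponent $2\sqrt{\lambda_1}$ for all data by one switch of the damping or by a convex barrier. The main new tools are two positivity estimates for the nonlinear second-order system, Lemmas~\ref{lem:max} and~\ref{lem:pos}.

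The proofs draw on several known ideas. Perturbing the energy by a position--momentum term is classical~\cite{HZ}; see also~\cite{CCT}. Invariant regions under strong relaxation appear in~\cite{Nat}, and the large-data high-friction limit of the one-dimensional isothermal Euler system is treated in~\cite{JR}. The deviation of the momentum from its overdamped value is the ``damped mode'' used in~\cite{CD}. Lemma~\ref{lem:harnack} is in the spirit of Li--Yau estimates on graphs~\cite{BHL}, although it involves the diameter in place of curvature.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:ex} gives the counterexamples. Section~\ref{sec:concl} discusses limitations. The proofs are collected in Appendix~\ref{app}.

\section{Nonlocal Hamiltonian Dynamics on a Graph}\label{sec:model}

\subsection{Preliminaries}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with at least two nodes. The weights $\nu_{ij}=\nu_{ji}$ are positive on edges and zero otherwise. This includes the full L\'evy graph of~\cite{ZGD} and every connected realization of its sparse version. The target $\pi$ and the density $\rho$ are strictly positive probability vectors, and
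\[
f_i:=\rho_i/\pi_i,\qquad G_i:=\log f_i,\qquad \pi_{\min}:=\min_i\pi_i .
\]
We write $n$ for the diameter of $\mathcal G$, counted in edges, and set
\[
D:=\max_i\sum_j\nu_{ij},\qquad
\nu_*:=\min_{\{i,j\}\in\mathcal E}\nu_{ij},\qquad
\Lambda:=\max_{\{i,j\}\in\mathcal E}\Big|\log\frac{\pi_i}{\pi_j}\Big| .
\]
The logarithmic mean $\theta(s,t)=\int_0^1s^{1-\xi}t^\xi\,d\xi$ is smooth on $(0,\infty)^2$, symmetric, increasing and homogeneous of degree one. It satisfies $\sqrt{st}\le\theta\le\max(s,t)$ and $0\le s\,\partial_1\theta\le\theta$. We abbreviate $\theta_{ij}=\theta(\rho_i,\rho_j)$ and $\theta^0_{ij}=\theta(\pi_i,\pi_j)$.

\subsection{Damped dynamics and energy dissipation}

For $\gamma>0$, the flow is
\begin{equation}\label{eq:flow}
\dot\rho_i=\sum_j\nu_{ij}\theta_{ij}(\Phi_i-\Phi_j),\qquad
\dot\Phi_i=-\gamma\Phi_i-S_i-G_i,
\end{equation}
where $S_i:=\frac12\sum_j\nu_{ij}\,\partial_1\theta(\rho_i,\rho_j)(\Phi_i-\Phi_j)^2$. In the edge variables $u_{ij}=\Phi_j-\Phi_i$, this is the system of~\cite[Section~2.3]{ZGD}. Adding a constant to $\Phi(0)$ does not affect $(\rho,u)$. A state is \emph{at rest} if $u=0$.

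With $\psi(f):=f\log f-f+1$, the energy is $\cL=E+K$, where
\[
E=\sum_i\rho_i\log\frac{\rho_i}{\pi_i}=\sum_i\pi_i\psi(f_i),\qquad
K=\frac14\sum_{i,j}\nu_{ij}\theta_{ij}u_{ij}^2 .
\]
Since $S_i=\partial K/\partial\rho_i$ and $\dot\rho_i=\partial K/\partial\Phi_i$, homogeneity gives
\begin{equation}\label{eq:id}
S_i\ge0,\qquad \sum_i\rho_iS_i=K,\qquad \sum_i\Phi_i\dot\rho_i=2K,\qquad \dot\cL=-2\gamma K .
\end{equation}
Every initial state has a unique maximal solution with positive density. If all $\rho_i$ stay bounded away from zero, then $G_i$ and $S_i\le K/\rho_i$ are bounded, hence so is $\Phi$, and the solution is global. We say that a solution \emph{reaches vacuum} if its existence time is finite.

\subsection{Linearized spectrum}

The operator $(A\varphi)_i=\pi_i^{-1}\sum_j\nu_{ij}\theta_{ij}^0(\varphi_i-\varphi_j)$ is self-adjoint on $\ell^2(\pi)$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_{\max}$ on mean-zero functions. Its largest diagonal entry $d_A$ satisfies $d_A\le\lambda_{\max}\le2d_A$. The linearization of \eqref{eq:flow} at equilibrium is $\ddot\varphi+\gamma\dot\varphi+A\varphi=0$, whose slowest mode decays at the rate
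\[
r=r_1(\gamma):=\tfrac12\Big(\gamma-\sqrt{(\gamma^2-4\lambda_1)_+}\Big).
\]
The maximum $r=\sqrt{\lambda_1}$ is attained at $\gamma^*=2\sqrt{\lambda_1}$. For every $\gamma$,
\begin{equation}\label{eq:r}
r\le\gamma/2,\qquad r(\gamma-r)\le\lambda_1,\qquad r^2\le\lambda_1,\qquad r\gamma\le2\lambda_1 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\subsection{Global exponential convergence}

We measure the initial state by
\[
\kappa_0:=\frac{\max_if_i(0)}{\min_if_i(0)},\qquad
\osc\Phi(0):=\max_i\Phi_i(0)-\min_i\Phi_i(0).
\]
The following two quantities depend only on the weighted graph and the target:
\begin{equation}\label{eq:gamma0}
\gamma_0^2:=8D\Big(\frac{D}{\nu_*}+e^{5n(\Lambda+60n)}\Big),\qquad
h_*:=-\log(1-\pi_{\min}).
\end{equation}

\begin{theorem}[Global exponential convergence]\label{thm:main}
There are absolute constants $C_0,C_1$ such that, in each of the cases below, the solution of \eqref{eq:flow} is global and
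\begin{equation}\label{eq:main}
\cL(t)\le C_{\rm ent}\,(1+rt)^2e^{-2rt}\cL(0),\qquad t\ge0,\quad r=r_1(\gamma).
\end{equation}
\begin{enumerate}
\item[(i)] The initial state is arbitrary and
\begin{equation}\label{eq:threshold}
\gamma\ge C_0\kappa_0^2\Big(\sqrt{\lambda_{\max}}+\lambda_{\max}\osc\Phi(0)\Big).
\end{equation}
Here one can take $C_{\rm ent}=C_1(1+C_1\cL(0)/\pi_{\min})^{150\kappa_0}$. In addition, the dimension-free bound $\cL(t)\le\frac53e^{-rt/(75\kappa_0)}\cL(0)$ holds.
\item[(ii)] The initial state is any positive density at rest, and $\gamma\ge\gamma_0$. Here the factor $(1+rt)^2$ can be dropped, and $C_{\rm ent}$ depends only on the weighted graph and $\pi$.
\item[(iii)] The damping $\gamma>0$ is arbitrary and $\cL(0)\le h<h_*$. Here $C_{\rm ent}$ depends only on $\pi$ and $h$. For $h=\pi_{\min}/2$ it is an absolute constant.
\end{enumerate}
Whenever $\gamma\ne\gamma^*$, the factor $(1+rt)^2$ can be replaced by a constant depending only on $\gamma^2/\lambda_1$.
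\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Case (iii) contains the local estimate of~\cite[Theorem~3.1]{ZGD}. Cases (i) and (ii) require no closeness to equilibrium and lose nothing in the exponent, which is that of the linearized system. No convexity or curvature assumption is made.

The proof separates decay from positivity. We state the decay estimate in a form that also allows a safeguard. Given $0<a<\frac12$ and $b>2$, a \emph{barrier} is a convex $C^2$ function $\beta:(a,b)\to[0,\infty)$ that vanishes on $[\frac12,2]$ and tends to $+\infty$ at both endpoints. The \emph{safeguarded flow} is \eqref{eq:flow} with $G_i$ replaced by $G_i+\beta'(f_i)$. Its energy $\cL_\beta:=\cL+\sum_i\pi_i\beta(f_i)$ satisfies $\dot\cL_\beta=-2\gamma K$. For the original flow we put $\beta=0$.

\begin{lemma}[Decay away from vacuum]\label{lem:decay}
Let $\gamma>0$. Suppose that a global solution of the original or safeguarded flow satisfies $0<a\le f_i(t)\le b$ for all $i$ and $t$, and put $\kappa=b/a$. Then, with an absolute constant $C_1$,
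\begin{align}
\cL_\beta(t)&\le\tfrac53\,e^{-rt/(10\kappa)}\cL_\beta(0),\label{eq:coarse}\\
\cL_\beta(t)&\le C_1\Big(1+\frac{C_1\cL_\beta(0)}{\pi_{\min}}\Big)^{20\kappa}(1+rt)^2e^{-2rt}\cL_\beta(0).\label{eq:sharp}
\end{align}
If $\gamma\ne\gamma^*$, the factor $(1+rt)^2$ can be replaced by a constant depending only on $\gamma^2/\lambda_1$. This constant is absolute when $\gamma\ge3\sqrt{\lambda_1}$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:decay}.
\end{proof}

\subsection{Positivity estimates}

The entropy is finite on the boundary of the simplex, so at energies above $h_*$ dissipation alone does not exclude vacuum. The next two lemmas provide pointwise control.

\begin{lemma}[Maximum principle up to a constant]\label{lem:max}
If \eqref{eq:threshold} holds with a sufficiently large absolute constant $C_0$, then the solution of \eqref{eq:flow} is global and
\[
e^{-1}\min_jf_j(0)\le f_i(t)\le e\max_jf_j(0)\qquad\text{for all }i\text{ and }t\ge0 .
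\]
\end{lemma}

\begin{lemma}[Lower bound independent of the data]\label{lem:pos}
Let $\gamma\ge\gamma_0$ and $u(0)=0$. Put $\tau(t)=(1-e^{-\gamma t})/\gamma$ and $\sigma(t)=\int_0^t\tau$. Then the solution of \eqref{eq:flow} is global and
\begin{equation}\label{eq:pos}
\rho_i(t)\ge\frac1{2\,n!}\Big(\frac{\nu_*}{2}\min\{\sigma(t),\gamma_0^{-2}\}\Big)^n
\qquad\text{for all }i\text{ and }t>0 .
\end{equation}
\end{lemma}
\begin{proof}
The two lemmas are proved in Appendices~\ref{app:max} and~\ref{app:pos}.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:decay} and~\ref{lem:max} use only that the mobility of each edge is smooth, positive, nondecreasing and homogeneous of degree one in $(\rho_i,\rho_j)$. Cases (i) and (iii) therefore also hold for the entropy-driven flow of~\cite{ZLZL}, whose mobility is $\theta(f_i,f_j)$, with the corresponding operator $A$.
\end{remark}

\subsection{Optimal damping for large data}

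The thresholds in cases (i) and (ii) exceed $\gamma^*$, and Section~\ref{sec:ex} shows that the flow with constant damping $\gamma^*$ can break down. There are two ways to keep the optimal exponent. The first uses time-dependent damping, which the model of~\cite{ZGD} permits.

\begin{corollary}[One switch of the damping]\label{cor:switch}
Take any initial state, and let $\bar\gamma$ be a damping for which case (i) or (ii) applies. There is a time $T_0$ with the following property. For every $\gamma>0$, the solution with damping $\bar\gamma$ before $T_0$ and $\gamma$ afterwards is global and satisfies \eqref{eq:main}. In particular, $\gamma=\gamma^*$ gives the exponent $2\sqrt{\lambda_1}$. For data at rest and $\bar\gamma=\gamma_0$, both $T_0$ and $C_{\rm ent}$ depend only on the weighted graph and $\pi$.
\end{corollary}

The second uses the safeguarded flow and needs no overdamped stage.

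\begin{corollary}[Global acceleration with a barrier]\label{cor:barrier}
For every $\gamma>0$, every barrier and every initial state with $a<f_i(0)<b$, the safeguarded flow is global and satisfies \eqref{eq:coarse} and \eqref{eq:sharp}. In particular, given any initial state, choose $a=\frac14\min_if_i(0)$, $b=4\max_if_i(0)$ and a barrier vanishing at every $f_i(0)$. Then, for $\gamma=\gamma^*$,
\[
E(\rho(t))\le\tfrac53\exp\Big(-\frac{\sqrt{\lambda_1}\,t}{160\,\kappa_0}\Big)\cL(0),\qquad t\ge0 .
\]
\end{corollary}
\begin{proof}
Both corollaries are proved in Appendix~\ref{app:main}.
\end{proof}

The last estimate depends on the graph only through $\lambda_1$ and the initial energy. The safeguarded flow agrees with \eqref{eq:flow} until some $f_i$ leaves the zero set of $\beta$.

\subsection{Temporal discretization}

Written for the potential, the semi-implicit scheme of~\cite[Section~3.2]{ZGD} is
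\begin{equation}\label{eq:scheme}
\Phi_i^{k+1}=\frac{\Phi_i^k-\Delta t\,(S_i^k+G_i^k)}{1+\gamma\Delta t},\qquad
\rho_i^{k+1}=\rho_i^k+\Delta t\sum_j\nu_{ij}\theta_{ij}^k\big(\Phi_i^{k+1}-\Phi_j^{k+1}\big).
\end{equation}

\begin{corollary}[Infinite-horizon error bound]\label{cor:scheme}
Assume one of the cases of Theorem~\ref{thm:main}, and let $0<r'<r_1(\gamma)$. There are $\Delta t_0,C'>0$, depending on the graph, $\pi$, $\gamma$, $r'$ and the initial state, such that for $\Delta t\le\Delta t_0$ all iterates $\rho^k$ are positive and
\[
\|\rho^k-\pi\|_{\ell^2}\le C'e^{-r'k\Delta t}\qquad\text{for all }k\ge0 .
\]
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The total error bound in~\cite[Theorem~3.2]{ZGD} is restricted to small data and finite horizons, and contains additive time-step and edge-sampling errors. These terms are absent here because $\pi$ is an exact equilibrium of \eqref{eq:scheme} on every graph. Our rate refers to the graph on which the scheme is run, whereas theirs refers to the full graph.

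\section{Examples of Vacuum Formation}\label{sec:ex}

\subsection{Optimality of the energy level}

\begin{proposition}\label{prop:energy}
For every graph, target, $\gamma>0$ and $h>h_*$, there are initial states with $\cL(0)<h$ and arbitrarily small kinetic energy whose solutions reach vacuum.
\end{proposition}

Thus the level $h_*$ in case (iii) cannot be raised. Moreover, the condition $u(0)=0$ in case (ii) cannot be weakened to smallness of $K(0)$, however large the damping is.

\subsection{Optimality of the damping scale}

\begin{proposition}\label{prop:damping}
Consider the path $1-2-3$ with unit weights, and let
\[
\pi=\Big(\frac{1-p}2,\,p,\,\frac{1-p}2\Big),\qquad
\rho(0)=\Big(\frac{1-8p}2,\,8p,\,\frac{1-8p}2\Big),\qquad u(0)=0 .
\]
Then $\lambda_1=p\lambda_{\max}$, and $\lambda_{\max}\sim1/(p\log(1/p))$ as $p\to0$. There is an absolute constant $c>0$ such that, for all small $p$, we have $\kappa_0\le9$ and the solution reaches vacuum whenever $0<\gamma\le c\sqrt{\lambda_{\max}}$.
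\end{proposition}
\begin{proof}
Both propositions are proved in Appendix~\ref{app:ex}.
\end{proof}

This bimodal example has three consequences. The order $\sqrt{\lambda_{\max}}$ in \eqref{eq:threshold} cannot be lowered in general. Any threshold valid for all densities at rest must, in the worst case, grow exponentially in $\Lambda$, since here $\lambda_{\max}\asymp e^\Lambda/\Lambda$. Finally, $\gamma^*=2\sqrt{p\lambda_{\max}}$ lies in the range of breakdown for small $p$, so the linearly optimal damping can fail even for a warm start at rest.

\section{Conclusion}\label{sec:concl}

The local theory of~\cite{ZGD} extends to large data as follows.

(i) Above explicit damping thresholds, the unmodified flow stays positive and converges with the exponent of its linearization.

(ii) For arbitrary damping, the same holds below the energy level $h_*$, which is optimal.

(iii) One switch of the damping, or a convex barrier, gives the exponent $2\sqrt{\lambda_1}$ from every initial state.

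The numerical constants have not been optimized. In particular, $\gamma_0$ is far too large for computation; its interest is that it does not depend on the density. We do not know the best dependence of $\gamma_0$ on the diameter, or of \eqref{eq:threshold} on $\kappa_0$.

\appendix
\section{Proofs of theoretical results}\label{app}

Auxiliary symbols are local to each subsection.

\subsection{Decay away from vacuum (Lemma~\ref{lem:decay})}\label{app:decay}

Write $\cL$ for $\cL_\beta$ and put $U=\cL-K\ge E$. The letter $C$ denotes absolute constants. Define
\[
M=\sum_i\Phi_i(\rho_i-\pi_i),\qquad J=\sum_i\pi_i(f_i-1)\big(\log f_i+\beta'(f_i)\big).
\]
Convexity of $\psi+\beta$ gives $J\ge U$. By \eqref{eq:id},
\begin{equation}\label{eq:M}
\dot M=2K-\gamma M-J+\sum_i(f_i^{-1}-1)\rho_iS_i .
\end{equation}
Consider any state with $a\le f_i\le b$ for all $i$; necessarily $a\le1\le b$. From $\theta_{ij}\ge a\theta_{ij}^0$ we get $a\lambda_1\operatorname{Var}_\pi\Phi\le2K$. From $\psi''\ge1/b$ on $(0,b]$ we get $\sum_i\pi_i(f_i-1)^2\le2bE$. The Cauchy--Schwarz inequality then yields
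\begin{equation}\label{eq:M2}
M^2\le\frac{4b}{a\lambda_1}KE .
\end{equation}

\paragraph{Step 1: The dimension-free bound.}
The sum in \eqref{eq:M} is at most $(a^{-1}-1)K$, and \eqref{eq:M2} gives $\gamma|M|\le\frac12E+2\kappa\gamma^2K/\lambda_1$. Hence
\[
\dot M\le2\kappa(1+\gamma^2/\lambda_1)K-\tfrac12U .
\]
Let $F=\cL+\frac r{4\kappa}M$. By \eqref{eq:r} and \eqref{eq:M2}, we have $\frac34\cL\le F\le\frac54\cL$ and $\frac r2(1+\gamma^2/\lambda_1)\le\frac54\gamma$. Therefore
\[
\dot F\le-\tfrac34\gamma K-\frac r{8\kappa}U\le-\frac r{8\kappa}\cL\le-\frac r{10\kappa}F,
\]
which proves \eqref{eq:coarse}.

\paragraph{Step 2: Two differential inequalities at small energy.}
Assume $0<\cL(0)\le\eta^2\pi_{\min}$, where the absolute constant $\eta\le\frac14$ is chosen in Step~3. Since $\dot\cL\ge-2\gamma\cL$, the energy stays positive. We have $\psi(f_i)\le\frac1{16}$ at all times, so $\delta(t):=\max_i|f_i-1|\le\frac12$ and the barrier is inactive. On this range $\psi(f)\ge(f-1)^2/3$. Step~1 with $\kappa=3$ thus gives
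\begin{equation}\label{eq:delta}
\delta(t)\le3\eta e^{-rt/60}.
\end{equation}
The sum in \eqref{eq:M} is now at most $2\delta K$. Also $(f_i-1)\log f_i\ge(f_i-1)^2/(1+\delta)$ and $2\psi(f_i)\le(f_i-1)^2/(1-\delta)$, so $J\ge2(1-2\delta)E$. For $W=\cL+\frac\gamma2M$, equations \eqref{eq:M} and \eqref{eq:M2} therefore imply
\begin{equation}\label{eq:W}
\dot W\le-\gamma W+2\gamma\delta\cL,\qquad
(\cL-W)^2\le\frac{\gamma^2}{\lambda_1}\,\frac{1+\delta}{1-\delta}\,KE .
\end{equation}
Put $k=K/\cL$, $k_-=r/\gamma$, $k_+=1-k_-$ and $\omega=\delta+W_+/\cL$. By \eqref{eq:r}, $k_-\le k_+$ and $k_-k_+\le\lambda_1/\gamma^2$. The second inequality in \eqref{eq:W} gives
\[
k(1-k)\ge k_-k_+(1-2\delta)(1-W/\cL)^2\ge k_-k_+(1-2\omega).
\]
If $k<k_-$, it follows that
\[
\Big(1-\frac k{k_-}\Big)^2\le\Big(1-\frac k{k_-}\Big)\Big(1-\frac k{k_+}\Big)=1-\frac{k(1-k)}{k_-k_+}\le2\omega .
\]
In either case, $\dot\cL=-2\gamma k\cL\le-2r(1-\sqrt{2\omega})\cL$.

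Now use the time $s=rt$, and set $g=\gamma/r\ge2$, $y=e^s\sqrt{\cL/\cL(0)}$ and $w=e^{2s}W_+/\cL(0)$. By \eqref{eq:W} and \eqref{eq:r}, $w(0)\le1+\frac{\sqrt3}2g\le2g$. We obtain
\begin{equation}\label{eq:yw}
y'\le\sqrt{2\delta}\,y+\sqrt{2w},\qquad
w(s)\le2ge^{-(g-2)s}+2g\int_0^se^{-(g-2)(s-\xi)}(\delta y^2)(\xi)\,d\xi .
\end{equation}

\paragraph{Step 3: The sharp exponent at small energy.}
Fix $s_1>0$ and let $Y=\max_{s\le s_1}y(s)/(1+s)$. By \eqref{eq:delta}, $\delta y^2\le C\eta Y^2e^{-s/120}$ on $[0,s_1]$. Treating $2\le g\le3$ and $g\ge3$ separately, we find
\[
w(s)\le2ge^{-(g-2)s}+C\eta Y^2,\qquad \int_0^s\sqrt g\,e^{-(g-2)\xi/2}\,d\xi\le C(1+s).
\]
Integrating the first inequality in \eqref{eq:yw} gives $Y\le C(1+\sqrt\eta\,Y)$. Choose $\eta$ so that $C\sqrt\eta\le\frac12$. Since $s_1$ is arbitrary,
\[
y(s)\le C(1+s),\qquad \delta y^2\le Ce^{-s/120}\qquad\text{for all }s\ge0 .
\]
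This proves \eqref{eq:sharp} at small energy.

If $\gamma>\gamma^*$, then $g>2$, and \eqref{eq:yw} bounds $\int_0^\infty\sqrt w$, and hence $y$, in terms of $g$ alone. The bound is uniform for $g\ge3$, because then $w\le2ge^{-gs/3}+Ce^{-s/120}$. The number $g$ depends only on $\gamma^2/\lambda_1$, and $g\ge3$ when $\gamma\ge3\sqrt{\lambda_1}$.

If $\gamma<\gamma^*$, then $g=2$ and $w\le C$. By \eqref{eq:W}, $\cL-W\le(\gamma/\gamma^*)(1+2\delta)\cL$. Hence $(1-\gamma/\gamma^*)y^2\le w+2\delta y^2\le C$.

\paragraph{Step 4: General energy.}
By \eqref{eq:coarse}, $\cL(t_*)\le\eta^2\pi_{\min}$ at the time
\[
t_*=\frac{10\kappa}{r}\log\Big(1+\frac{2\cL(0)}{\eta^2\pi_{\min}}\Big).
\]
We use monotonicity of $\cL$ before $t_*$ and Step~3 afterwards. This multiplies the constant by $e^{2rt_*}$ and proves \eqref{eq:sharp}, together with its versions without the polynomial factor. \qed

\subsection{Maximum principle (Lemma~\ref{lem:max})}\label{app:max}

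Here $\|\cdot\|$ is the maximum norm. Let $m_-=\min_iG_i(0)\le0\le m_+=\max_iG_i(0)$, and set
\[
R=m_+-m_-+4,\qquad \kappa=e^R=e^4\kappa_0,\qquad \varepsilon=\kappa d_A/\gamma^2,\qquad \eta=10^{-4}.
\]
Note that $R^2\le\kappa$. Normalize $\Phi(0)$ so that $\|\Phi(0)\|\le\osc\Phi(0)$, and put $P=-\gamma\Phi$. For $C_0$ large, \eqref{eq:threshold} implies
\begin{equation}\label{eq:small}
\varepsilon\le\eta\kappa^{-3},\qquad \varepsilon\|P(0)\|\le\eta .
\end{equation}
We use the time $s=\gamma t$ and work on the largest interval $[0,s_*)$ on which the solution exists and $m_--2<G_i<m_++2$ for all $i$. It suffices to prove that $m_--1<G_i<m_++1$ there, since this forces $s_*=\infty$.

On this interval $\|G\|\le R$ and $\kappa^{-1}\le f_j/f_i\le\kappa$. Define
\[
c_{ij}=\frac{\nu_{ij}\theta_{ij}}{\gamma^2\rho_i},\qquad
\bar c_{ij}=\frac{\kappa\nu_{ij}\theta^0_{ij}}{\gamma^2\pi_i}.
\]
The $\bar c_{ij}$ are constant in time, $\kappa^{-2}\bar c_{ij}\le c_{ij}\le\bar c_{ij}$, and $\sum_j\bar c_{ij}\le\varepsilon$. The flow satisfies
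\begin{equation}\label{eq:GP}
G_i'=\sum_jc_{ij}(P_j-P_i),\qquad P_i'=G_i-P_i+S_i,\qquad
0\le S_i\le\frac12\sum_j\bar c_{ij}(P_j-P_i)^2 .
\end{equation}
In particular, $\|G'\|\le2\varepsilon\|P\|$ and $\|S\|\le2\varepsilon\|P\|^2$.

\paragraph{Step 1: The initial layer.}
As long as $\|P\|\le1/(4\varepsilon)$, the right derivative of $\|P\|$ is at most $R-\frac12\|P\|$. Thus
\[
\|P(s)\|\le\frac\eta\varepsilon e^{-s/2}+2R .
\]
The right side is smaller than $1/(4\varepsilon)$, so this bound holds on all of $[0,s_*)$. Let $\ell=\log(1/\varepsilon)\le\varepsilon^{-1/2}$. For $s\le3\ell$,
\begin{equation}\label{eq:layer}
\|G(s)-G(0)\|\le4\eta+12\varepsilon R\ell\le4\eta+12\sqrt\eta\le\tfrac14 .
\end{equation}
Consequently $s_*>3\ell$.

For $s\ge2\ell$ we have $\|P\|\le3R$, so $\|S\|\le18\varepsilon R^2$ and $\|G'-S\|\le20\varepsilon R^2$. Integrate $(G-P)'=-(G-P)+G'-S$ from the time $2\ell$, at which $\|G-P\|\le4R$. This gives $\|G-P\|\le21\varepsilon R^2$ for $s\ge3\ell$. By \eqref{eq:small} and \eqref{eq:GP},
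\begin{equation}\label{eq:slow}
\max\{\|G-P\|,\|P'\|\}\le40\eta\kappa^{-2}\qquad\text{for }s\ge3\ell .
\end{equation}

\paragraph{Step 2: An invariant region.}
Let $(g,p)$ be either $(m_++1-G,\ m_++1-P)$ or $(G-m_-+1,\ P-m_-+1)$. We must show that all $g_i$ are positive for $s\ge3\ell$. In both cases,
\[
g_i'=\sum_jc_{ij}(p_j-p_i),\qquad p_i'=g_i-p_i\pm S_i,\qquad \|p\|\le4R .
\]
Set $\delta=1/(12\kappa^3)$ and
\[
y_i=g_i-\delta p_i-\sum_j\bar c_{ij}p_j^2,\qquad \Sigma_i=\sum_j\bar c_{ij}p_j .
\]
At $s=3\ell$, \eqref{eq:layer} gives $g_i\ge\frac34$. At that time, $p_i>0$ by \eqref{eq:slow}, and $y_i\ge\frac34-4R\delta-16\varepsilon R^2>0$.

As long as all $p_j$ are positive, \eqref{eq:GP} gives $S_i\le\frac12\sum_j\bar c_{ij}p_j^2+2\varepsilon Rp_i$. Substituting the definition of $y_i$ for $g_i$, we get
\[
y_i-2p_i\le p_i'\le y_i-\tfrac12p_i+6R\,\Sigma_i .
\]
Moreover $g_i'\ge\kappa^{-2}\Sigma_i-\varepsilon p_i$. Differentiating $y_i$ and using \eqref{eq:slow} on the quadratic term yields
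\[
y_i'+\delta y_i\ge\big(\kappa^{-2}-6\delta R-80\eta\kappa^{-2}\big)\Sigma_i+\Big(\frac\delta2-\varepsilon\Big)p_i\ge0 .
\]
Thus $y_i'\ge-\delta y_i$ and $p_i'\ge-2p_i$ while all $p_j$ and $y_j$ are positive. None of these quantities can therefore vanish before $s_*$, and $g_i\ge y_i>0$. \qed

\subsection{Lower bound independent of the data (Lemma~\ref{lem:pos})}\label{app:pos}

Let $\bm\nu=(\nu_{ij})$ be the weight matrix and put $\eta=1/(4n+1)$. Inequalities and absolute values for vectors and matrices are entrywise. We begin with a linear estimate that is uniform in the initial vector.

\begin{lemma}[Harnack-type estimate]\label{lem:harnack}
Let $\rho(\sigma)$ be a curve of positive probability vectors, continuous on $[0,T]$ and $C^1$ on $(0,T]$. Suppose that
\[
|\rho'-\bm\nu\rho|\le\eta\,\bm\nu\rho+k\rho,\qquad 0\le 8kT\le1,\qquad 8TD^2\le\nu_* .
\]
Then $T\bm\nu\rho(T)\le10n\,\rho(T)$, and $\rho_i(T)\ge\frac1{2\,n!}(T\nu_*/2)^n$ for all $i$.
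\end{lemma}

\begin{proof}
Put $Y=(1-\eta)T\bm\nu$ and $q=\frac{1+\eta}{1-\eta}=1+\frac1{2n}$. The matrices $e^{s\bm\nu}$, $s\ge0$, are nonnegative, so variation of constants gives
\begin{equation}\label{eq:compare}
e^{-kT}e^Y\rho(0)\le\rho(T)\le e^{kT}e^{qY}\rho(0).
\end{equation}
Any two nodes are joined by a path with $m\le n$ edges, and $T\nu_*\le TD\le\frac18$. The term $Y^m/m!$ shows that every entry of $e^Y$ is at least $\mu:=(T\nu_*/2)^n/n!$. Since $\sum_j\rho_j(0)=1$, the lower bound on $\rho_i(T)$ follows.

Next,
\[
T\bm\nu\,e^{qY}\le qYe^{qY}=\sum_{m\ge1}mq^m\frac{Y^m}{m!}.
\]
Because $q^{2n}\le e$, the terms with $m\le2n$ sum to at most $2en\,e^Y$. Every entry of the remaining sum is at most
\[
\sum_{m>2n}\frac{(2TD)^m}{(m-1)!}\le\frac{(4T^2D^2)^n}{n!}\le\mu .
\]
Hence $T\bm\nu\,e^{qY}\le(2en+1)e^Y$. Using both sides of \eqref{eq:compare}, we conclude that $T\bm\nu\rho(T)\le e^{1/4}(2en+1)\rho(T)\le10n\,\rho(T)$.
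\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Take $\Phi(0)=0$, and define
\[
w_i=\Phi_i+\tau G_i,\qquad Z_i=\tau\dot G_i-S_i .
\]
Since $\dot\tau=1-\gamma\tau$, we have $\dot w_i+\gamma w_i=Z_i$ and $w_i(0)=Z_i(0)=0$. Suppose that $|Z_i|\le30n$ for all $i$ on an interval $[0,t_1]$ on which the solution exists. We show that \eqref{eq:pos} holds on $(0,t_1]$ and that $|Z_i|\le25n$ there. By continuity, both bounds then hold on the whole interval of existence, and \eqref{eq:pos} makes the solution global.

\textbf{Step 1: Reduction to a linear inequality.}
The assumption gives $|w_i|\le30n\tau$. With $x_{ij}=\log(\rho_j/\rho_i)$, on every edge we can therefore write
\[
\Phi_i-\Phi_j=\tau(x_{ij}+z_{ij}),\qquad |z_{ij}|\le B:=\Lambda+60n .
\]
We have $\theta_{ij}=\rho_i\Theta_0(x_{ij})$ and $\partial_1\theta(\rho_i,\rho_j)=\Theta_1(x_{ij})$, where
\[
\Theta_0(x)=\int_0^1e^{\xi x}d\xi=\frac{e^x-1}x,\qquad
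\Theta_1(x)=\int_0^1(1-\xi)e^{\xi x}d\xi=\frac{e^x-1-x}{x^2}
\]
are positive and increasing. Let $X=5nB\ge B/\eta$. Using the explicit formulas for $x\ge X$ and monotonicity for $x\le X$, we obtain
\begin{equation}\label{eq:Theta}
B\,\Theta_0(x)\le\eta(e^x+e^X),\qquad B^2\Theta_1(x)\le\eta^2(e^x+e^X)\qquad\text{for all }x\in\mathbb R .
\end{equation}
In particular, $|\Theta_0(x)(x+z)-e^x|\le\eta e^x+e^X$ whenever $|z|\le B$. Since $d\sigma=\tau\,dt$, the density equation gives
\begin{equation}\label{eq:incl}
\Big|\frac{d\rho}{d\sigma}-\bm\nu\rho\Big|\le\eta\,\bm\nu\rho+k\rho,\qquad k:=De^X .
\end{equation}

\textbf{Step 2: Bounds on density ratios.}
Fix $t\in(0,t_1]$ and put $T=\min\{\sigma(t),\gamma_0^{-2}\}$. By \eqref{eq:gamma0}, $\gamma_0^2=8D^2/\nu_*+8k$. Lemma~\ref{lem:harnack} thus applies on $[\sigma(t)-T,\sigma(t)]$, and it proves \eqref{eq:pos}. We have $\tau^2\le2\sigma$ because $\dot\tau\le1$, and also $\tau^2\le\gamma_0^{-2}$. Hence $\tau^2\le2T$, and
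\begin{equation}\label{eq:Q}
Q_i:=\tau^2\sum_j\nu_{ij}e^{x_{ij}}\le20n,\qquad \tau^2k\le\tfrac18,\qquad \tau^2D^2\le\tfrac18\nu_* .
\end{equation}

\textbf{Step 3: Closing the estimate.}
By \eqref{eq:incl}, $|\tau\dot G_i-Q_i|\le\eta Q_i+\tau^2k$, so $-1\le\tau\dot G_i\le25n$. Next, $x^2\Theta_1(x)\le e^x+e^{-x/2}$ for all real $x$. Together with \eqref{eq:Theta}, this gives
\[
S_i\le\tau^2\sum_j\nu_{ij}(x_{ij}^2+B^2)\Theta_1(x_{ij})
\le(1+\eta^2)Q_i+\tau^2k+\tau^2\sum_j\nu_{ij}e^{-x_{ij}/2}.
\]
On each edge, $\tau^2\nu_*e^{-x_{ij}}\le Q_j\le20n$. By \eqref{eq:Q}, the last term is therefore at most $\tau D\sqrt{20n/\nu_*}\le2n$. Thus $0\le S_i\le24n$, and $|Z_i|\le25n$ follows.
\end{proof}

\subsection{Global convergence and its consequences}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:max}, Lemma~\ref{lem:decay} applies with $\kappa=e^2\kappa_0\le7.5\,\kappa_0$.

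(ii) Since $\sigma(t)=(t-\tau)/\gamma$, we have $\sigma(t)\ge\gamma_0^{-2}$ for $t\ge t_1:=2\gamma/\gamma_0^2$. For these times Lemma~\ref{lem:pos} gives
\[
\frac1{2\,n!}\Big(\frac{\nu_*}{2\gamma_0^2}\Big)^n\le f_i(t)\le\frac1{\pi_{\min}} .
\]
Moreover $\cL(t_1)\le\cL(0)=E(\rho(0))\le\log(1/\pi_{\min})$. Finally, $\lambda_1\le2d_A\le2De^\Lambda\le\gamma_0^2/9$. This implies $\gamma\ge3\sqrt{\lambda_1}$ and, by \eqref{eq:r}, $rt_1\le4\lambda_1/\gamma_0^2\le1$. Apply Lemma~\ref{lem:decay} from time $t_1$, and use monotonicity of $\cL$ on $[0,t_1]$. The shift in time costs at most a factor $e^2$, and no constant depends on $\gamma$ or $\rho(0)$.

(iii) If a probability vector has $\rho_i=0$, Jensen's inequality gives $E(\rho)\ge-\log(1-\pi_i)\ge h_*$. Hence $\{E\le h\}$ is a compact subset of the open simplex. The solution stays in this set, so it is global and Lemma~\ref{lem:decay} applies with $a,b$ depending only on $\pi$ and $h$. For $h=\pi_{\min}/2$ we have $\psi(f_i)\le\frac12$, and can take $a=\frac16$ and $b=3$.

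The last assertion of the theorem is inherited from Lemma~\ref{lem:decay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:switch}]
Use case (i) or (ii) to choose $T_0$ with $\cL(T_0)\le\pi_{\min}/2$, and apply case (iii) from $T_0$ onward. This gives \eqref{eq:main} with $C_{\rm ent}=Ce^{2\sqrt{\lambda_1}T_0}$ for an absolute constant $C$. For data at rest, $\cL(0)\le\log(1/\pi_{\min})$, so case (ii) provides a single $T_0$ for all densities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
The bound $\pi_i\beta(f_i)\le\cL_\beta(0)$ confines each $f_i$ to a compact subset of $(a,b)$. The solution is therefore global, and Lemma~\ref{lem:decay} applies. For the particular choice in the statement, $\kappa=16\kappa_0$ and $\cL_\beta(0)=\cL(0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scheme}]
Let $z=(\rho-\pi,\Phi)$, with $\Phi$ taken modulo constants. The scheme has the form $z^{k+1}=z^k+\Delta t\,F(z^k,\Delta t)$. Here $F$ is smooth for positive densities and $\Delta t\ge0$, $F(0,\Delta t)=0$, and $F(\cdot,0)$ is the vector field of \eqref{eq:flow}. The eigenvalues of $H=D_zF(0,0)$ solve $\zeta^2+\gamma\zeta+\lambda=0$, with $\lambda$ a positive eigenvalue of $A$. Their real parts are thus at most $-r_1(\gamma)$.

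Fix $r'<r''<r_1(\gamma)$ and an inner product for which $\langle Hz,z\rangle\le-r''|z|^2$. Since $F(z,\Delta t)=Hz+O(|z|^2+\Delta t|z|)$, there is a ball $\{|z|\le\varrho\}$ of states with positive density on which
\[
|z+\Delta t\,F(z,\Delta t)|\le e^{-r'\Delta t}|z|
\]
for all small $\Delta t$. By Theorem~\ref{thm:main}, the exact solution satisfies $|z(t)|\le\varrho/2$ from some time $T$ on. A smooth consistent one-step method converges uniformly along this trajectory on $[0,T+1]$. For small $\Delta t$, the iterates therefore stay positive and enter the ball by time $T+1$. From then on they contract.
\end{proof}

\subsection{Vacuum formation}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Let $o$ be a node with $\pi_o=\pi_{\min}$. For small $\delta>0$, start from
\[
\rho_o=\delta,\quad \Phi_o=0,\qquad
\rho_j=\frac{1-\delta}{1-\pi_o}\pi_j,\quad \Phi_j=1\quad(j\ne o).
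\]
As $\delta\to0$, we have $K(0)\to0$ and $E(\rho(0))\to h_*\le\log2$. We may thus assume $\cL(0)<\min\{h,1\}$ and $\delta\le\pi_o$.

Suppose that the solution exists on $[0,t_0]$, where $t_0=\pi_{\min}/(2\sqrt{2D})$. By the Cauchy--Schwarz inequality, $|\dot\rho_j|^2\le2DK\le2D$. Hence $\rho_j\ge\pi_{\min}/2$ on $[0,t_0]$ for $j\ne o$, and $S_j+G_j\le C'$ there with $C'$ independent of $\delta$.

Put $v_j=\Phi_j-\Phi_o$ for the neighbors $j$ of $o$. As long as all $v_j\ge\frac12$, the mass $\rho_o$ decreases, so $\rho_o\le\delta$. For small $\delta$, the formula for $\Theta_1$ gives $\partial_1\theta(\rho_o,\rho_j)\ge\rho_o^{-1/2}$, and then
\[
\dot v_j\ge\tfrac12\nu_*\rho_o^{-1/2}v_j^2-\gamma v_j+\log\rho_o-C'>0 .
\]
Thus $v_j\ge1$ on $[0,t_0]$. Since $\theta(s,t)\ge\sqrt{st}$, it follows that $\dot\rho_o\le-\nu_*\sqrt{\pi_{\min}\rho_o/2}$. This forces $\rho_o$ to vanish within time $O(\sqrt\delta)$, a contradiction for small $\delta$.
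\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:damping}]
Let $\theta^0=\theta(p,\frac{1-p}2)\sim1/(2\log(1/p))$. The vector $(1,0,-1)$ is an eigenvector of $A$ with eigenvalue $2\theta^0/(1-p)$. Computing the trace shows that the other positive eigenvalue is $2\theta^0/(p(1-p))$. This proves the spectral claims. Also $\kappa_0=8(1-p)/(1-8p)\le9$ for small $p$.

By uniqueness, the solution is symmetric in the nodes $1$ and $3$. Write $y=\rho_2$, $v=\Phi_1-\Phi_2$ and $\vartheta(y)=\theta(y,\frac{1-y}2)$. Then
\[
\dot y=-2\vartheta v,\qquad K=\vartheta v^2,\qquad
\dot v=\log\frac{y(1-p)}{p(1-y)}\quad\text{whenever }v=0 .
\]
Since $\cL(0)=p\,\psi(8)+O(p^2)$, we have $9p\le\cL(0)\le10p$ for small $p$. On the other hand, $E\le-\log(1-p)\le2p$ whenever $y\le p$.

Initially $\dot v>0$. As long as $v>0$, the mass $y$ decreases and $2K=|\dot y|\sqrt{K/\vartheta}$. Using $\vartheta(y)\ge1/(4\log(1/y))$ for $y\le\frac16$, we find
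\[
\cL(0)-\cL(t)\le\gamma\sqrt{10p}\int_0^{8p}\frac{dy}{\sqrt{\vartheta(y)}}
\le C\gamma p^{3/2}\sqrt{\log(1/p)}\le\frac{C'\gamma p}{\sqrt{\lambda_{\max}}},
\]
with absolute constants $C,C'$. Take $c=1/C'$. Then $\cL\ge8p$ as long as $v>0$. At a first positive zero of $v$ we would have $\dot v\le0$, hence $y\le p$ and $\cL=E\le2p$, which is impossible. So $v>0$ and $\cL\ge8p$ at all positive times of existence.

Suppose that the solution is global. If $y\le p$ at some time, then $K\ge6p$ from that time on, which contradicts $2\gamma\int_0^\infty K\,dt\le\cL(0)$. Otherwise $p<y\le8p$ at all times, and Lemma~\ref{lem:decay} gives $\cL\to0$, again a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHL} F.~Bauer, P.~Horn, Y.~Lin, G.~Lippner, D.~Mangoubi and S.-T.~Yau, Li--Yau inequality on graphs, \emph{J. Differential Geom.} 99 (2015).

\bibitem{CCT} J.~A.~Carrillo, Y.-P.~Choi and O.~Tse, Convergence to equilibrium in Wasserstein distance for damped Euler equations with interaction forces, arXiv:1712.05923.

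\bibitem{CLZ} S.-N.~Chow, W.~Li and H.~Zhou, Entropy dissipation of Fokker--Planck equations on graphs, arXiv:1701.04841.

\bibitem{CD} T.~Crin-Barat and R.~Danchin, Global existence for partially dissipative hyperbolic systems in the $L^p$ framework, and relaxation limit, \emph{Math. Ann.} 386 (2023).

\bibitem{CDZ} J.~Cui, L.~Dieci and H.~Zhou, Time discretizations of Wasserstein--Hamiltonian flows, arXiv:2006.09187.

\bibitem{Erbar} M.~Erbar, Gradient flows of the entropy for jump processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014).

\bibitem{HZ} A.~Haraux and E.~Zuazua, Decay estimates for some semilinear damped hyperbolic problems, \emph{Arch. Rational Mech. Anal.} 100 (1988).

\bibitem{JR} S.~Junca and M.~Rascle, Strong relaxation of the isothermal Euler system to the heat equation, \emph{Z. Angew. Math. Phys.} 53 (2002).

\bibitem{Lu} J.~Lu, A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics, arXiv:2605.01933.

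\bibitem{Maas} J.~Maas, Gradient flows of the entropy for finite Markov chains, \emph{J. Funct. Anal.} 261 (2011).

\bibitem{Mon} P.~Monmarch\'e, Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies, arXiv:2605.13186.

\bibitem{Nat} R.~Natalini, Convergence to equilibrium for the relaxation approximations of conservation laws, \emph{Comm. Pure Appl. Math.} 49 (1996).

\bibitem{WL} Y.~Wang and W.~Li, Accelerated information gradient flow, \emph{J. Sci. Comput.} 90 (2022).

\bibitem{ZGD} M.~Zheng, T.~Gao and J.~Duan, Nonlocal Hamiltonian dynamics on sparse L\'evy graphs: spectral analysis and multimodal sampling, arXiv:2610.06904.

\bibitem{ZLZL} B.~Zhou, S.~Liu, X.~Zuo and W.~Li, Accelerated Markov chain Monte Carlo algorithms on discrete states, arXiv:2505.12599.

\end{thebibliography}
\end{document}
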